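\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.3cm,right=2.3cm,top=2.2cm,bottom=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{hyp}{}
\renewcommand{\thehyp}{(A\arabic{hyp})}
\newtheorem{theo}{Theorem}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A short proof of the consistency of the maximum likelihood estimator\\ in seasonal hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\paragraph{Abstract}
A seasonal hidden Markov model has transition matrices and emission distributions that are periodic in time. \citet{touron} showed that its maximum likelihood estimator converges almost surely to the true parameter, up to a relabelling of the states. We give a short, self-contained proof of this theorem under the same assumptions. Cutting the sample changes the likelihood by a bounded factor, whereas the expected log-likelihood ratio of a wrong parameter over one long block can be made arbitrarily negative. Wald's argument therefore applies to blocks of a fixed length. Identifiability is read off the entries of one matrix identity. Birkhoff's ergodic theorem is the only tool needed beyond basic measure theory and linear algebra.

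\section{Introduction}

In a hidden Markov model (HMM), a Markov chain is seen only through noisy observations. Consistency of the maximum likelihood estimator (MLE) in these models goes back to \citet{baum}, for observations taking finitely many values. The difficulty is that the log-likelihood is not a sum of terms depending on a few observations each. The usual approach is to prove that the normalized log-likelihood has a limit, and then to represent this limit explicitly enough to find its maximizers. \citet{leroux} uses Kingman's subadditive ergodic theorem, followed by a separate construction for the representation. \citet{doucmatias} and \citet{dms} use the exponential forgetting of the prediction filter, and \citet{drs} characterize the maximizers through a filter conditioned on the infinite past. \citet{dmov} dispense with the limit at wrong parameters. They rely instead on the generalized Shannon--McMillan--Breiman theorem of \citet{barron} at the true parameter, and on tests with exponentially small error, obtained from a concentration inequality.

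\paragraph{Motivation}
Seasonal hidden Markov models (SHMM) were studied by \citet{touron} in view of applications to weather data. The main result of that paper, its Theorem 2, is the strong consistency of the MLE. The proof groups the observations by periods and invokes Theorem 13.14 of \citet{dms}, whose proof has to be revisited because the densities are not assumed bounded. It also needs an identifiability theorem, obtained by the spectral method of \citet{hsu}. Since the hidden chain is finite and its transition probabilities are bounded below, one may hope for a direct argument.

\paragraph{Our contribution}
We prove the theorem from scratch. The idea is to cut the numerator and the denominator of the likelihood ratio at the same places. Each cut costs a constant that does not depend on the length of the blocks. The Kullback--Leibler divergence over one block thus only has to exceed a constant, and for this any test whose errors tend to zero will do, however slowly. We need no limit for the normalized log-likelihood, even at the true parameter, and no filter or large deviation estimate.

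The closest earlier proof is that of \citet{dmov}, which covers far more general state spaces. From it we take the upper bound on the likelihood by a product over blocks, the use of Birkhoff's theorem on this product, and tests based on empirical frequencies. The matching lower bound is what allows us to remove both the Shannon--McMillan--Breiman theorem and the concentration inequality. Such two-sided bounds are well known as quasi-Bernoulli or decoupling properties (see \citealp{barnfield}, for HMM). Deducing ergodicity from the lower bound, and playing the singularity of two measures against a fixed constant, are ideas from the work of \citet{bowen} on equilibrium states. The covering argument is due to \citet{wald}.

For homogeneous HMM, identifiability from three consecutive observations was proved by \citet{gcr}, using \citet{amr} and, through it, the theorem of \citet{kruskal}. Our argument is a form of Jennrich's uniqueness theorem for three-way arrays \citep{harshman}, which also underlies the spectral method. We compare two models directly rather than reconstruct one, so that no singular value or eigenvalue decomposition is needed.

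\paragraph{Outline}
Section \ref{model} sets up the model. Identifiability is proved in Section \ref{ident} and consistency in Section \ref{cons}. Assumptions \ref{a1}--\ref{a8} are those of \citet{touron}, in the same order.

\section{Consistency result}

\subsection{Model description}\label{model}

Fix integers $K,T\ge1$, the state space $\X=\{1,\dots,K\}$ and a Polish space $\Y$ with Borel $\sigma$-algebra $\mathcal Y$. An SHMM is specified by an initial distribution $\pi$ on $\X$, stochastic matrices $Q(t)$ and probability measures $\nu_{k,t}$ on $\Y$, for $k\in\X$ and $t\ge1$, both $T$-periodic in $t$. The hidden chain starts from $X_1\sim\pi$ and moves from $X_t$ to $X_{t+1}$ according to $Q(t)$. Given this chain, the observations $Y_t$ are independent with laws $\nu_{X_t,t}$.

\paragraph{Parametric framework}
The matrices $Q^\theta(t)$ and the measures $\nu^\theta_{k,t}$ are indexed by $\theta$ in a compact subset $\Theta$ of a Euclidean space, and $\nu^\theta_{k,t}$ has density $f^\theta_{k,t}$ with respect to a $\sigma$-finite measure $\mu$. For a vector $\pi$ of nonnegative weights and $y\in\Y^{\mathbb N}$, put
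\begin{equation}\label{lik}
L^\theta_{n,\pi}(y)=\sum_{x\in\X^n}\pi_{x_1}\prod_{t=1}^{n-1}Q^\theta_{x_tx_{t+1}}(t)\prod_{t=1}^n f^\theta_{x_t,t}(y_t).
\end{equation}
When $\pi$ is a probability vector, this is the likelihood of the first $n$ observations.

Let $\pi^\theta$ be a stationary distribution of $Q^\theta(1)\cdots Q^\theta(T)$, which will be unique under \ref{a5}. Let $\PP^\theta$ be the law of $(Y_t)_{t\ge1}$ on $\Y^{\mathbb N}$ when $X_1\sim\pi^\theta$. Write $S_my=(y_{m+1},y_{m+2},\dots)$ and $T\mathbb N=\{T,2T,\dots\}$. By periodicity, $S_m$ preserves $\PP^\theta$ for every $m\in T\mathbb N$. The data are generated by a parameter $\theta^*\in\Theta$. A star marks the objects attached to it, and $\EE^*$ is the expectation under $\PP^*=\PP^{\theta^*}$.

\subsection{Identifiability}\label{ident}

The first three assumptions concern the true model only.

\begin{hyp}\label{a1}
Each $Q^*(t)$ is invertible and irreducible.
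\end{hyp}
\begin{hyp}\label{a2}
The product $Q^*(1)\cdots Q^*(T)$ is irreducible and aperiodic, and $X_1$ follows its stationary law $\pi^*$.
\end{hyp}
\begin{hyp}\label{a3}
For each $t$, the measures $\nu^*_{1,t},\dots,\nu^*_{K,t}$ are linearly independent.
\end{hyp}

Let $\mathfrak S_K$ be the group of permutations of $\X$, and extend $\sigma=(\sigma_1,\dots,\sigma_T)\in(\mathfrak S_K)^T$ periodically in $t$. Replacing $X_t$ by $\sigma_t^{-1}(X_t)$ gives an SHMM with the same observations. Its transition matrices and emission distributions form the array
\[
\sigma(Q,\nu)=\Big(Q_{\sigma_t(k)\,\sigma_{t+1}(l)}(t),\ \nu_{\sigma_t(k),t}\Big)_{k,l,t}.
\]

\begin{theo}\label{thid}
Assume \ref{a1}--\ref{a3}. If an SHMM $(\pi,Q,\nu)$ with $K$ states and period $T$ gives $(Y_1,\dots,Y_{T+2})$ the same law as the true model, then $\sigma(Q,\nu)=(Q^*,\nu^*)$ for some $\sigma\in(\mathfrak S_K)^T$.
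\end{theo}

\begin{proof}
By \ref{a3}, the vectors $(\nu^*_{k,t}(A))_{k\in\X}$, $A\in\mathcal Y$, span $\mathbb R^K$. So for each $t$ we can choose sets $A_{1,t},\dots,A_{K,t}$ for which the matrix $O_t^*=(\nu^*_{k,t}(A_{a,t}))_{k,a}$ is invertible. Define the $K\times K$ matrices
\[
O_t=\big(\nu_{k,t}(A_{a,t})\big)_{k,a},\qquad D_t=\mathrm{diag}(\text{law of }X_t),\qquad \Delta_t(B)=\mathrm{diag}\big(\nu_{k,t}(B)\big)_k,
\]
and likewise their starred versions. Each $D^*_t$ is invertible, because $\pi^*$ is positive and no $Q^*(s)$ has a zero column.

Fix $2\le t\le T+1$ and set $U=O_{t-1}^\top D_{t-1}Q(t-1)$ and $V=Q(t)O_{t+1}$. The probability of the event $\{Y_{t-1}\in A_{a,t-1},\,Y_t\in B,\,Y_{t+1}\in A_{b,t+1}\}$ is the $(a,b)$ entry of $U\Delta_t(B)V$. Hence
\[
U\Delta_t(B)V=U^*\Delta^*_t(B)V^*\qquad\text{for all }B\in\mathcal Y,
\]
where $U^*$ and $V^*$ are invertible. Taking $B=\Y$ gives $UV=U^*V^*$. Thus $U$ and $V$ are invertible, and $U^{-1}U^*=V(V^*)^{-1}=:G$. The identity becomes $\Delta_t(B)G=G\Delta_t^*(B)$, that is,
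\[
G_{ik}\,\big(\nu_{i,t}(B)-\nu^*_{k,t}(B)\big)=0\qquad\text{for all }i,k,B.
\]
Some term in the expansion of $\det G$ is nonzero, so there is a permutation $\sigma_t$ with $G_{\sigma_t(k),k}\ne0$ for all $k$. Therefore $\nu_{\sigma_t(k),t}=\nu^*_{k,t}$.

The times $2,\dots,T+1$ make up a full period. Extend the $\sigma_t$ periodically and relabel the model accordingly, so that now $\nu=\nu^*$ and $O_t=O_t^*$ for all $t$. For $1\le t\le T$, the probabilities of the events $\{Y_t\in A_{a,t},\,Y_{t+1}\in A_{b,t+1}\}$ form the matrix $O_t^\top D_tQ(t)O_{t+1}$. Cancelling the outer factors gives $D_tQ(t)=D^*_tQ^*(t)$. The row sums give $D_t=D_t^*$, and then $Q(t)=Q^*(t)$.
\end{proof}

\paragraph{Remark}
Theorem 1 of \citet{touron} is stated with the law of $(Y_1,\dots,Y_T)$. This is too little, since for $T=1$ it is only a mixture of the emission distributions. The proof given there uses the same triples as ours, and the correction does not affect the consistency theorem.

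\subsection{Consistency}\label{cons}

Given a probability vector $\pi$, let $\hat\theta_{n,\pi}$ be any maximizer over $\Theta$ of $\theta\mapsto L^\theta_{n,\pi}(Y)$. The remaining assumptions bear on the whole family.

\begin{hyp}\label{a4}
The array $(Q^\theta,\nu^\theta)$ determines $\theta$.
\end{hyp}
\begin{hyp}\label{a5}
There is $\alpha>0$ such that $Q^\theta_{kl}(t)\ge\alpha$ for all $\theta,k,l,t$.
\end{hyp}
\begin{hyp}\label{a6}
The maps $\theta\mapsto Q^\theta_{kl}(t)$ and $\theta\mapsto f^\theta_{k,t}(y)$ are continuous for all $k,l,t,y$.
\end{hyp}
\begin{hyp}\label{a7}
For all $k,t,y$, we have $0<\inf_\theta f^\theta_{k,t}(y)\le\sup_\theta f^\theta_{k,t}(y)<\infty$.
\end{hyp}
\begin{hyp}\label{a8}
Set $c_t=\inf_\theta\sum_kf^\theta_{k,t}$ and $d_t=\sup_\theta\sum_kf^\theta_{k,t}$. Then $(-\log c_t)^+$ and $(\log d_t)^+$ are $\nu^*_{k,t}$-integrable for all $k,t$.
\end{hyp}

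To give a meaning to $\sigma(\theta)$, equip the set of all arrays $(Q,\nu)$ with the distance $\rho$ equal to the largest difference between corresponding entries, measured in total variation for the emission distributions. Each $\sigma$ is an isometry for $\rho$. The map $\theta\mapsto(Q^\theta,\nu^\theta)$ is injective by \ref{a4}, and continuous by \ref{a6} and Scheff\'e's lemma. Since $\Theta$ is compact, it is a homeomorphism onto its image, and we identify $\theta$ with its array. Then $\sigma(\theta)$ is always defined. When it belongs to $\Theta$ it is the relabelled parameter of \citet{touron}, and within $\Theta$ convergence for $\rho$ is Euclidean convergence. Finally, let
\[
\Theta^*=\{\theta\in\Theta:\PP^\theta=\PP^*\}.
\]
By Theorem \ref{thid}, this set consists of relabellings of $\theta^*$. In particular it is finite.

\begin{theo}\label{main}
Assume \ref{a1}--\ref{a8} and let $\pi$ be any initial distribution. Then $\PP^*$-almost surely the distance from $\hat\theta_{n,\pi}$ to $\Theta^*$ tends to $0$, and there are $\sigma^{(n)}\in(\mathfrak S_K)^T$ such that
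\[
\sigma^{(n)}\big(\hat\theta_{n,\pi}\big)\longrightarrow\theta^*.
\]
\end{theo}

We use the ergodic theorem of \citet{birkhoff} in the following form. Suppose that $S$ preserves a probability $P$ and is ergodic, meaning that every event $B=S^{-1}B$ has probability $0$ or $1$. Then, for integrable $g$, we have $J^{-1}\sum_{j<J}g\circ S^j\to\int g\,dP$ almost surely. Subtracting two consecutive sums shows that $g\circ S^J=o(J)$ almost surely.

\begin{proof}
Let $p^\theta_n=L^\theta_{n,\pi^\theta}$ be the density of $(Y_1,\dots,Y_n)$ under $\PP^\theta$, and let $\ell_n^\theta$ be the sum \eqref{lik} with all initial weights equal to $1$. The entries of $\pi^\theta=\pi^\theta Q^\theta(1)\cdots Q^\theta(T)$ lie in $[\alpha,1]$, so
\begin{equation}\label{comp}
\alpha\,\ell^\theta_n\le p^\theta_n\le\ell^\theta_n.
\end{equation}
Let $m\in T\mathbb N$ and $n\ge1$. In the sum defining $L^\theta_{m+n,\pi}$, the only factor linking the first $m$ states to the last $n$ is $Q^\theta_{x_mx_{m+1}}(m)\in[\alpha,1]$. By periodicity, for every $\pi$,
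\begin{equation}\label{cut}
\alpha\,L^\theta_{m,\pi}\cdot(\ell^\theta_n\circ S_m)\ \le\ L^\theta_{m+n,\pi}\ \le\ L^\theta_{m,\pi}\cdot(\ell^\theta_n\circ S_m).
\end{equation}
Define
\[
\Lambda_n(\theta)=\log\frac{L^\theta_{n,\pi}}{L^*_{n,\pi}},\qquad r_n(\theta)=\log\frac{\ell^\theta_n}{\alpha\,\ell^*_n},\qquad r_n(W)=\sup_{\theta\in W}r_n(\theta)\quad(W\subset\Theta).
\]
By \ref{a6} and \ref{a7}, $\Lambda_n$ and $r_n$ are finite and continuous in $\theta$. Suprema can thus be taken over countable sets, and are measurable. Since $\alpha^{n-1}\prod_{t\le n}c_t(y_t)\le\ell_n^\theta(y)\le\prod_{t\le n}d_t(y_t)$, we have for all $\theta$ and $n\le m$
\begin{equation}\label{dom}
|r_n(\theta)|\le g_m:=\sum_{t=1}^m\log\frac{d_t(Y_t)}{\alpha\,c_t(Y_t)},
\end{equation}
and $\EE^*g_m<\infty$ by \ref{a8}.

\medskip
\noindent\emph{Step 1. For every $\theta$ and $m\in T\mathbb N$, the shift $S_m$ is ergodic under $\PP^\theta$.}

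By \eqref{comp} and \eqref{cut}, $p^\theta_{m+n}\ge\alpha\,p^\theta_m\cdot(p^\theta_n\circ S_m)$. Integrating gives
\[
\PP^\theta(A\cap S_m^{-1}B)\ge\alpha\,\PP^\theta(A)\,\PP^\theta(B)
\]
when $A$ depends on the first $m$ coordinates and $B$ on finitely many. The monotone class theorem extends this to all $B$. If $B=S_m^{-1}B$, apply it with $m,2m,3m,\dots$ to get $\PP^\theta(A\cap B)\ge\alpha\,\PP^\theta(A)\PP^\theta(B)$ for all $A$ depending on finitely many coordinates, and hence for all $A$. The choice $A=B^c$ gives $\PP^\theta(B)\in\{0,1\}$.

\medskip
\noindent\emph{Step 2. If $\theta\notin\Theta^*$, there are $m\in T\mathbb N$ and an open neighbourhood $W$ of $\theta$ in $\Theta$ with $\EE^*r_m(W)<0$.}

Choose $q\in T\mathbb N$ and an event $C$, depending on the first $q$ coordinates, with $\PP^\theta(C)\ne\PP^*(C)$. For $m=Jq$, let $E_m$ be the event that the frequency $J^{-1}\sum_{j<J}\mathbf 1_C\circ S_{jq}$ is closer to $\PP^*(C)$ than to $\PP^\theta(C)$. It depends on the first $m$ coordinates. By Step 1 and the ergodic theorem, $\PP^\theta(E_m)\to0$ and $\PP^*(E_m^c)\to0$ as $J\to\infty$.

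By \eqref{comp}, $r_m(\theta)\le2\log\big(\alpha^{-1}\sqrt{p^\theta_m/p^*_m}\,\big)$. Jensen's inequality, and then the Cauchy--Schwarz inequality on $E_m$ and on $E_m^c$, give
\[
\EE^*r_m(\theta)\le2\log\left(\frac1\alpha\int\sqrt{p^\theta_m\,p^*_m}\;d\mu^{\otimes m}\right)\le2\log\frac{\sqrt{\PP^\theta(E_m)}+\sqrt{\PP^*(E_m^c)}}{\alpha}.
\]
Fix $m$ large enough for the right-hand side to be negative. As an open ball $W$ shrinks to its centre $\theta$, we have $r_m(W)\to r_m(\theta)$ pointwise. By \eqref{dom} and dominated convergence, $\EE^*r_m(W)<0$ for a small enough ball.

\medskip
\noindent\emph{Step 3. For such a neighbourhood, $\sup_W\Lambda_n\to-\infty$ almost surely under $\PP^*$.}

The upper bound in \eqref{cut} for the numerator and the lower bound for the denominator give $\Lambda_{a+b}\le\Lambda_a+r_b\circ S_a$ on $\Theta$, for all $a\in T\mathbb N$ and $b\ge1$. Write $n=Jm+s$ with $J\ge1$ and $1\le s\le m$. Cutting at $m,2m,\dots,Jm$ and using \eqref{dom} for the last piece, we obtain
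\begin{equation}\label{blocks}
\sup_W\Lambda_n\ \le\ \max_\Theta\Lambda_m+\sum_{j=1}^{J-1}r_m(W)\circ S_{jm}+g_m\circ S_{Jm}.
\end{equation}
The first term is finite and does not depend on $n$. By Step 1 and the ergodic theorem, almost surely the sum equals $J\,\EE^*r_m(W)+o(J)$ and the last term is $o(J)$. The claim follows.

\medskip
\noindent\emph{Step 4. Conclusion.}

For $\varepsilon>0$, the compact set $F=\{\theta\in\Theta:\rho(\theta,\Theta^*)\ge\varepsilon\}$ is covered by finitely many of the neighbourhoods of Step 2. By Step 3, almost surely $\Lambda_n<0$ on $F$ for all large $n$. But $\Lambda_n(\hat\theta_{n,\pi})\ge\Lambda_n(\theta^*)=0$, so $\hat\theta_{n,\pi}\notin F$ for all large $n$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $\rho(\hat\theta_{n,\pi},\Theta^*)\to0$ almost surely.

Let $\theta_n$ be a point of $\Theta^*$ nearest to $\hat\theta_{n,\pi}$. Theorem \ref{thid} provides $\sigma^{(n)}$ with $\sigma^{(n)}(\theta_n)=\theta^*$. Since $\sigma^{(n)}$ is an isometry,
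\[
\rho\big(\sigma^{(n)}(\hat\theta_{n,\pi}),\theta^*\big)=\rho(\hat\theta_{n,\pi},\theta_n)\longrightarrow0.\qedhere
\]
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item On the right-hand side of \eqref{blocks}, only the first term involves $\pi$. By continuity and compactness it is bounded uniformly over all probability vectors. The theorem therefore also holds when $\pi$ depends on $n$ and on the data, for instance when it is estimated together with $\theta$.
\item Inequality \eqref{blocks} shows that the likelihood ratio decays exponentially, uniformly on $F$. Hence the conclusion extends to any estimator whose log-likelihood is almost surely within $o(n)$ of the maximum.
\end{itemize}

\section{Conclusion}

The strong consistency of the MLE in seasonal hidden Markov models follows from the cutting inequality \eqref{cut}, Birkhoff's theorem and the matrix identity $\Delta_t(B)G=G\Delta^*_t(B)$. Periodicity only restricts where the cuts are placed, so the case $T=1$ gives an equally short proof for ordinary finite-state HMM under the same assumptions. The lower bound on the transition probabilities is essential to this argument. For models without such a bound, one still needs more general methods such as those of \citet{dmov}.

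\end{document}
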